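\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\renewenvironment{abstract}{\bf\small {\em Abstract---}}{}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\Id{\mathrm{Id}}
\def\md{\mathrm{md}}
\def\Re{\mathrm{Re}}
\def\eqdef{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}

\title{Spurious minimizers in Fourier sampling optimization\\ without the large sieve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gossard, de Gournay and Weiss showed that the error of three linear reconstructors, seen as a function of the sampled frequencies, can have a combinatorial number of local minimizers.
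Their proof relies on the two-sided large sieve inequality.
We give a short elementary proof, which moves one frequency at a time.
For the pseudo-inverse and Tikhonov reconstructors, it yields the stated theorem under a weaker hypothesis.
For the back-projection, it yields more than the original argument, in which a factor $2$ is dropped, but it misses the stated hypothesis by a factor of at most $2/\sqrt3$.
We show that this factor is necessary if the minimizers are to lie near the spectral peaks, where both proofs place them.
\end{abstract}

\section{Introduction}

Sampling patterns for magnetic resonance imaging are often learned from data \cite{sherry,bahadir,offgrid}.
When the sampled frequencies move continuously, descent methods tend to stall.
Gossard, de Gournay and Weiss explained this in \cite[Theorem~1]{GGW}: if the power spectrum of a signal has $K$ sufficiently sharp and distant peaks, then the reconstruction error from $M$ samples has at least $\binom KM M!$ local minimizers.
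This result later motivated global optimization methods \cite{bayes}.

The proof in \cite{GGW} is the only one we know.
It surrounds each $M$-tuple of peaks by a box and compares the cost on the boundary with the cost at the center.
All the frequencies move in this comparison, so the Gram matrix $L$ of the Fourier atoms has to be controlled in operator norm.
The required estimate is $\|L-\Id\|\le\epsilon$ for frequencies that are $1/\epsilon$ apart.
This is the two-sided large sieve inequality, imported from \cite{aubel}, which rests on the generalized Hilbert inequality or on Selberg's extremal functions \cite{MV,montgomery}.
Matrix bounds are then derived for each reconstructor in turn.
Extremal functions also underlie a recent local analysis of a related least squares cost \cite{kalra}.

We keep the boxes of \cite{GGW} and remove the large sieve by means of two observations.
First, to rule out a boundary point, it is enough to send a \emph{single} frequency back to its peak.
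For the back-projection, this involves one row of $L$, and the Cauchy--Schwarz inequality suffices.
Second, the three costs agree to first order in $L-\Id$.
The hypothesis of the theorem forces $M\epsilon<1/2$, so the crude Frobenius norm is enough to bound their difference.
Beyond linear algebra, the proof uses only Euler's formulas for $\pi^2/\sin^2(\pi x)$ and $\sum j^{-2}$.

The proof consists of Propositions~\ref{prop:cost}--\ref{prop:compare} and Section~\ref{sec:proof_main}.
Section~\ref{sec:comparison} compares our hypothesis with that of \cite{GGW} and describes the one case of their statement which neither proof covers.

\section{Notation}

We follow the notation of \cite{GGW}.
The integer $N$ is even and signals $u\in\C^N$ are indexed by $-N/2\le n<N/2$.
For $\xi\in\R$ and a sampling scheme $\Xi=(\xi_1,\dots,\xi_M)\in\R^M$, set
\[
a(\xi)[n]\eqdef\frac{e^{2\iota\pi\xi n/N}}{\sqrt N},\qquad
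\hat u(\xi)\eqdef a(\xi)^*u,\qquad
A\eqdef[a(\xi_1),\dots,a(\xi_M)].
\]
We write $y\eqdef\hat u(\Xi)=A^*u$ and $L\eqdef A^*A$, leaving the dependence on $\Xi$ implicit.
The matrix $L$ has unit diagonal, so $\tr L=M$.
The Frobenius norm is denoted by $\|\cdot\|_F$.
All these objects are $N$-periodic in each frequency, and minimizers are counted modulo $N$.
The separation of a scheme is
\[
\md(\Xi)\eqdef\min_{k\ne m}\ \min_{n\in\Z}|\xi_k-\xi_m+nN|.
\]

\section{Preliminaries}

We define the three costs, then record a formula for them and a bound on the rows of $L$.

\subsection{The setting}

One observes $y+w$, where $w$ is a centered Gaussian noise with covariance $\sigma^2\Id$.
The back-projection, pseudo-inverse and Tikhonov reconstructors are respectively
\[
R_1=A,\qquad R_2=(A^*)^+,\qquad R_3=(1+\lambda)(AA^*+\lambda\Id)^{-1}A,
\]
with $\lambda>0$. Their costs are
\[
J_i(\Xi)\eqdef\tfrac12\,\E_w\|R_i(y+w)-u\|_2^2,\qquad i=1,2,3.
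\]

\subsection{Elementary observations}

The first observation is the expansion used in \cite[Section~3.2]{GGW}, written with one parameter.

\begin{proposition}[Expansion of the costs]\label{prop:cost}
Let $\theta=0,\,1,\,\frac1{1+\lambda}$ for $i=1,2,3$ respectively, and assume that $L$ is invertible if $i=2$.
Set $Q=((1-\theta)\Id+\theta L)^{-1}$ and $W=2Q-QLQ$. Then
\begin{equation}\label{eq:cost}
2J_i(\Xi)=\|u\|_2^2-y^*Wy+\sigma^2\tr(2Q-W).
\end{equation}
In particular,
\begin{equation}\label{eq:J1}
2J_1(\Xi)=\|u\|_2^2+M\sigma^2-\sum_m|y_m|^2+\sum_{m\ne k}\overline{y_m}\,L_{mk}\,y_k .
\end{equation}
\end{proposition}

\begin{proof}
In each case $R_i=AQ$; for $i=3$, use $(AA^*+\lambda\Id)A=A(L+\lambda\Id)$.
Hence $2J_i=\|AQy-u\|_2^2+\sigma^2\tr(QLQ)$, and we expand the square.
For $i=1$, we have $Q=\Id$ and $W=2\Id-L$.
\end{proof}

The second observation is a classical type of estimate for well-spaced points, see for instance \cite{MV,montgomery}.

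\begin{proposition}[One row of $L$]\label{prop:row}
If $\md(\Xi)\ge1/\epsilon$, then $\sum_{k\ne m}|L_{mk}|^2\le\epsilon^2/3$ for each $m$.
\end{proposition}

\begin{proof}
Let $d=\xi_k-\xi_m$. A geometric sum and Euler's formula $\pi^2/\sin^2(\pi x)=\sum_{n\in\Z}(x+n)^{-2}$ give
\[
|L_{mk}|^2=\frac{\sin^2(\pi d)}{N^2\sin^2(\pi d/N)}\le\frac1{\pi^2}\sum_{n\in\Z}\frac1{(d+nN)^2}.
\]
The numbers $\xi_k-\xi_m+nN$, for $k\ne m$ and $n\in\Z$, are at least $1/\epsilon$ away from $0$ and from one another.
The sum over $k$ is therefore at most $\frac2{\pi^2}\sum_{j\ge1}\epsilon^2/j^2=\epsilon^2/3$.
\end{proof}

\section{Theoretical results}

We now state the theorem and relate it to the original one.

\subsection{Spurious minimizers}

The next proposition, proved in Section~\ref{sec:proof_compare}, reduces all three costs to the explicit function \eqref{eq:J1}.

\begin{proposition}[The costs agree to first order]\label{prop:compare}
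If $2\|L-\Id\|_F^2\le\gamma\le\frac12$, then $L$ is invertible and, for every $i$,
\[
-\gamma\left(\|y\|_2^2+\sigma^2\right)\le 2J_i(\Xi)-2J_1(\Xi)\le2\gamma\sigma^2 .
\]
\end{proposition}

\begin{theorem}[One minimizer per tuple of peaks]\label{thm:main}
Let $u\in\C^N$, $Z=\{\zeta_1,\dots,\zeta_K\}\subset\R$, $1\le M\le K$ and $r,c>0$.
Write $e_k=|\hat u(\zeta_k)|^2$, let $E$ be the sum of the $M$ largest $e_k$, and set
\[
S\eqdef2\max_k\sqrt{e_k(E-e_k)},\qquad\text{so that } S\le E.
\]
Fix $i\in\{1,2,3\}$ and assume the following.
\begin{enumerate}[i)]
\item The separation $\delta=\md(Z)$ satisfies $\delta>1+2r$.
\item For all $k$ and all $|h|\le r$, we have $|\hat u(\zeta_k+h)|^2\le e_k-\frac c2h^2$.
\item With $\epsilon=1/(\delta-2r)$,
\begin{equation}\label{eq:condition}
\frac{cr^2}2>
\begin{cases}
\frac2{\sqrt3}\,\epsilon S&\text{if }i=1,\\[2pt]
\epsilon\,(2E+\sigma^2)&\text{if }i=2,3.
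\end{cases}
\end{equation}
\end{enumerate}
Then, for every ordered $M$-tuple $\bar\Xi$ of distinct points of $Z$, the cost $J_i$ has a local minimizer in the interior of the box $\bar\Xi+[-r,r]^M$.
In particular, it has at least $\binom KM M!$ local minimizers.
\end{theorem}

Section~\ref{sec:proof_main} contains the proof.
The quantity $S$ can be much smaller than $E$.
Consider the cosine example of \cite[Corollary~1]{GGW}, treated there for $M$ of order $N^{1/2}$.
For the back-projection, we reach the order $N^{2/3}$.

\begin{corollary}
Let $4$ divide $N$ and let $u$ be the signal with $\hat u(\xi)=\cos(\pi\xi/2)$.
If $2\le M\le(N/12)^{2/3}$, then $J_1$ has at least $2^MM!$ local minimizers, for any $\sigma$.
\end{corollary}

\begin{proof}
Since $\sin^2(\pi h/2)\ge h^2$ on $[-1,1]$, assumption ii) holds at every even integer with $r=1$ and $c=2$.
Let $\delta$ be the least even integer with $\delta\ge2+4\sqrt{M/3}$.
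Then $\delta\le6\sqrt M$, so $2M\delta\le N$ and $Z=\{0,\delta,\dots,(2M-1)\delta\}$ has separation $\delta>3$.
As $S=2\sqrt{M-1}$, assumption iii) holds. Finally, $\binom{2M}M\ge2^M$.
\end{proof}

\subsection{Comparison with the original statement}\label{sec:comparison}

Theorem~1 of \cite{GGW} asserts the count $\binom KM M!$ under i), ii) and
\begin{equation}\label{eq:original}
\frac{cr^2}2>(b_i+2a_i)E+b_iM\sigma^2,
\end{equation}
where
\[
a_1=0,\qquad b_1=\epsilon,\qquad a_2=b_2=a_3=\frac\epsilon{1-\epsilon},\qquad b_3=\frac{4\epsilon}{(1-\epsilon)^2}.
\]
The argument given there needs twice as much.
In \cite[Section~7.2]{GGW}, a decrease of $cr^2/2$ in $\|y\|_2^2$ is turned into an increase of $cr^2/2$ in $\tilde J=\frac12(\|u\|_2^2-\|y\|_2^2+M\sigma^2)$, whereas only $cr^2/4$ follows.
That argument thus proves the count under \eqref{eq:original} with $cr^2/4$ on the left.
This corrected condition implies \eqref{eq:condition} for all three reconstructors, so Theorem~\ref{thm:main} contains the corrected theorem in full.
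We now turn to \eqref{eq:original} as it is printed.

\paragraph{The pseudo-inverse and Tikhonov methods}
For $i=2,3$, we have $a_i,b_i\ge\epsilon$, so \eqref{eq:original} gives $cr^2/2>\epsilon(3E+M\sigma^2)$, which implies \eqref{eq:condition}.
The printed statement follows, and our noise term no longer grows with $M$.

\paragraph{The back-projection method}
For $i=1$, condition \eqref{eq:original} reads $cr^2/2>\epsilon(E+M\sigma^2)$.
It implies \eqref{eq:condition} whenever $S\le\frac{\sqrt3}2E$, that is, whenever no $e_k$ lies strictly between $E/4$ and $3E/4$.
The printed statement therefore follows, except when
\begin{equation}\label{eq:window}
\frac E4<e_k<\frac{3E}4\ \text{ for some }k
\qquad\text{and}\qquad
\epsilon(E+M\sigma^2)<\frac{cr^2}2\le\frac2{\sqrt3}\,\epsilon S .
\end{equation}
We do not prove the count in the case \eqref{eq:window}, and the argument of \cite{GGW} does not either.
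In fact, the claim made in that argument, that every box contains a local minimizer, can be false in this case.
To see it, take $C=1$ and $\sigma=0$ in the next proposition.

\begin{proposition}[The constant $2/\sqrt3$ is optimal]\label{prop:sharp}
For every $0<C<2/\sqrt3$, there exist $N,u,Z,r,c$ satisfying i) and ii), with $K=M$ and $cr^2/2>C\epsilon E$, such that none of the boxes of Theorem~\ref{thm:main} contains a local minimizer of $J_1$.
\end{proposition}

The example is built in Section~\ref{sec:proof_sharp} and plays no role in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

The combinatorial number of minimizers follows from a bound on one row of the Gram matrix, together with a second order comparison of the reconstructors.
This route avoids the large sieve and improves the constants obtained from it.
For the back-projection, it gives the best constant for which every tuple of peaks traps a minimizer.
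Whether the count remains true in the case \eqref{eq:window}, thanks to minimizers outside the boxes, is left open.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{sec:proof_compare}

Let $\tau$ be an eigenvalue of $L$. Since $\|L-\Id\|_F\le\frac12$, we have $\tau\ge\frac12$.
The corresponding eigenvalue $q=1/(1-\theta+\theta\tau)$ of $Q$ lies between $1$ and $1/\tau$.
The parabola $x\mapsto2x-\tau x^2$ peaks at $1/\tau$, so
\[
2-\tau\ \le\ 2q-\tau q^2\ \le\ \frac1\tau=2-\tau+\frac{(\tau-1)^2}\tau\ \le\ 2-\tau+2(\tau-1)^2 .
\]
The convexity of $x\mapsto1/x$ also gives
\[
1-\theta(\tau-1)\ \le\ q\ \le\ 1-\theta+\theta/\tau .
\]
We sum over the eigenvalues, using $\sum\tau=M$ and $2\sum(\tau-1)^2\le\gamma$.
By the first display, $\Delta\eqdef W-(2\Id-L)$ is positive semidefinite with $\tr\Delta\le\gamma$, and $\tr L^{-1}\le M+\gamma$.
The second then gives $0\le\tr Q-M\le\gamma$.
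The result follows, because $0\le y^*\Delta y\le\gamma\|y\|_2^2$ and, by \eqref{eq:cost},
\[
2J_i-2J_1=-y^*\Delta y-\sigma^2\tr\Delta+2\sigma^2(\tr Q-M).\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

Set $D=cr^2/2$. Relabel $Z$ so that $\bar\Xi=(\zeta_1,\dots,\zeta_M)$, and let $B=\bar\Xi+[-r,r]^M$.
By i) and ii), every scheme in $B$ has separation at least $1/\epsilon$ and satisfies $|y_k|^2\le e_k$ for $1\le k\le M$.

Take $\Xi\in\partial B$ and an index $m$ with $|\xi_m-\zeta_m|=r$.
Let $\Xi'\in B$ be the scheme obtained by replacing $\xi_m$ with $\zeta_m$.
We claim that $J_i(\Xi')<J_i(\Xi)$.

\paragraph{The case $i=1$}
The terms of \eqref{eq:J1} that depend on $\xi_m$ are
\[
-|y_m|^2+2\,\Re\Big(\overline{y_m}\sum_{k\ne m}L_{mk}\,y_k\Big).
\]
From $\Xi$ to $\Xi'$, the first one decreases by at least $D$, by ii).
By the Cauchy--Schwarz inequality and Proposition~\ref{prop:row}, the second one has modulus at most $2\sqrt{e_m}\cdot\frac\epsilon{\sqrt3}\cdot\sqrt{E-e_m}\le\epsilon S/\sqrt3$ everywhere on $B$.
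Hence
\begin{equation}\label{eq:move}
2J_1(\Xi)-2J_1(\Xi')\ge D-\tfrac2{\sqrt3}\,\epsilon S,
\end{equation}
which is positive by iii).

\paragraph{The cases $i=2,3$}
Taking $h=r$ in ii) shows that $e_k\ge D$ for all $k$.
With iii), this gives $D>2\epsilon E\ge2\epsilon MD$, so $M\epsilon<\frac12$.
By Proposition~\ref{prop:row}, we have on $B$
\[
2\|L-\Id\|_F^2\le\tfrac23M\epsilon^2\le\tfrac\epsilon3\le\tfrac12 .
\]
We apply Proposition~\ref{prop:compare} with $\gamma=\epsilon/3$ at $\Xi$ and at $\Xi'$.
Together with \eqref{eq:move} and $S\le E$, this yields
\[
2J_i(\Xi)-2J_i(\Xi')\ge D-\tfrac2{\sqrt3}\,\epsilon E-\tfrac\epsilon3\,(E+3\sigma^2)\ge D-\epsilon(2E+\sigma^2)>0 .
\]

\paragraph{Counting}
By Proposition~\ref{prop:cost}, $J_i$ is continuous on $B$ (for $i=2$, we have just seen that $L$ is invertible there).
By the claim, its minimum over $B$ is not attained on $\partial B$.
It is thus attained at an interior point, which is a local minimizer of $J_i$.
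There are $\binom KM M!$ tuples $\bar\Xi$, and their boxes are disjoint modulo $N$ because $\delta>2r$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{sec:proof_sharp}

We make $J_1$ strictly concave in one variable on a whole box, first in the limit $N=\infty$ and then for finite $N$.

\paragraph{The parameters}
Index the points by $-p\le k\le p$, so that $K=M=2p+1$.
Set $v_0=1$ and $v_k=\sqrt3/(\pi k)$ for $k\ne0$. Then
\[
\sum_kv_k^2<2,\qquad V\eqdef\sum_{k\ne0}\frac{v_k}{\pi k}\longrightarrow\frac1{\sqrt3}\quad\text{as }p\to\infty .
\]
We can therefore fix $p$, $\beta\in(0,1)$ and $\alpha$ with $2C<\alpha<4\beta V$.
Let $\varphi_0(s)=\arccos(\beta(1-2s^2))$, which is smooth near $[-1,1]$, and let $\varphi_k=0$ for $k\ne0$.
For a large even integer $T$, set $r=1/T$, $z_0=0$ and $z_k=kT+\frac12$ for $k\ne0$.
Choose a smooth function $g:\R\to\C$ such that, for $s$ near $[-1,1]$,
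\[
g(z_k+rs)=v_k\,e^{\iota\varphi_k(s)}\sqrt{1-\frac{\alpha s^2}{Tv_k^2}},
\qquad\text{hence}\qquad
|g(z_k+rs)|^2=v_k^2-\frac{\alpha s^2}T .
\]

\paragraph{The limit problem}
Write $\xi_k=z_k+rs_k$ and $\sinc d=\sin(\pi d)/(\pi d)$, and define
\[
\Phi(s)=-\sum_k|g(\xi_k)|^2+\sum_{m\ne k}\overline{g(\xi_m)}\,\sinc(\xi_k-\xi_m)\,g(\xi_k).
\]
As $T\to\infty$, the following limits hold in $C^2([-1,1]^M)$, the second one for $k\ne0$:
\[
g(\xi_k)\to v_ke^{\iota\varphi_k(s_k)},\qquad
T\sinc(\xi_k-\xi_0)=\frac{T\cos(\pi(s_k-s_0)/T)}{\pi\left(kT+\frac12+(s_k-s_0)/T\right)}\to\frac1{\pi k}.
\]
Consequently, uniformly on $[-1,1]^M$,
\[
T\,\frac{\partial^2\Phi}{\partial s_0^2}\longrightarrow2\alpha+2V(\cos\varphi_0)''=2\alpha-8\beta V<0 .
\]
Fix $T\ge6$ so large that $\partial^2\Phi/\partial s_0^2<0$ on this cube and $2C/(T-1)<\alpha/T$.
Then fix $c$ with
\[
\frac{2C}{T-1}<\frac{cr^2}2<\frac\alpha T .
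\]
The second inequality says that $(|g|^2)''<-c$ near each interval $[z_k-r,z_k+r]$.

\paragraph{Finite $N$}
Let $I$ be a compact interval containing all these intervals in its interior.
If $P$ is a polynomial of degree less than $N/2$, then $t\mapsto P\big(\frac N{2\pi}\sin\frac{2\pi t}N\big)$ is the transform $\hat u$ of some $u\in\C^N$, and it tends to $P$ in $C^2(I)$ as $N\to\infty$.
Polynomials are dense in $C^2(I)$, so there is a sequence of signals, with $N\to\infty$, such that $\hat u\to g$ in $C^2(I)$.
Moreover, the Riemann sums $\frac1N\sum_ne^{2\iota\pi dn/N}$ that define the entries of $L$ tend to $\sinc d$, with two derivatives, locally uniformly in $d$.

Far enough along this sequence, $|\hat u|^2$ has local maximizers $\zeta_k$ arbitrarily close to $z_k$, and $(|\hat u|^2)''<-c$ on $[\zeta_k-r,\zeta_k+r]$.
Taylor's formula gives ii).
Since $E\to\sum v_k^2$ and $\delta\to T-\frac12$, we eventually have $E<2$ and $\delta-2r>T-1$.
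This gives i) and $cr^2/2>C\epsilon E$.
Finally, by \eqref{eq:J1}, the function $2J_1-\|u\|_2^2-M\sigma^2$ of the variables $s_k$ tends to $\Phi$ in $C^2$ on a neighborhood of the cube.
So eventually $\partial^2J_1/\partial\xi_0^2<0$ on the box centered at $(\zeta_k)_k$, which then contains no local minimizer.
As $K=M$, the other boxes are obtained by permuting the coordinates, and this leaves $J_1$ unchanged. \qed

\end{document}
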